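# BracketSVD: Accelerated Stochastic SVD Without Reading the Data $k$ Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often one must read a $d\times n$ matrix to find its top $k$ singular vectors. Block Krylov needs $\widetilde O(\varepsilon^{-1/2})$ passes for every $k$. LazySVD of Allen-Zhu and Li gains a factor $(n\sigma_k^2)^{1/4}$ by sampling columns, but loses a factor $k$ because it finds one vector at a time.

We show that this loss is avoidable and that the gain can be much larger. Our method BracketSVD is gap-free, starts from random vectors, and deflates only logarithmically many times. Its worst-case pass bound is that of LazySVD divided by $k$. It samples columns according to a resolvent, so its cost depends on how many eigenvalues crowd the $k$-th one. For well-spread spectra, the $n^{3/4}$ term of stochastic PCA becomes $\sqrt n$. To our knowledge this is new even for $k=1$.

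## 1 Introduction

Let $A\in\mathbb R^{d\times n}$ have columns $a_1,\dots,a_n$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\lambda_j=\sigma_j^2$ be the eigenvalues of $M=AA^\top=\sum_ia_ia_i^\top$. The $k$-SVD problem asks for a column orthonormal $V\in\mathbb R^{d\times k}$ with $\|A-VV^\top A\|\le(1+\varepsilon)\|A-A_k^*\|$, where $A_k^*$ is the best rank-$k$ approximation.

On large data, fetching a column often costs more than using it. We therefore count *reads*, each of which fetches one chosen column, and we call $n$ reads a *pass*. We allow $\widetilde O(kd)$ arithmetic operations per read, which rules out forming $M$ when $k\ll d$. Two families of methods compete in this model (see Table 1).

*Block methods* use each column for all $k$ vectors at once. Block Krylov [MM15] takes $\widetilde O(\varepsilon^{-1/2})$ passes, regardless of $k$. It gains nothing from having many similar columns.

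*Stochastic methods* do gain. Shamir's method [Sha16] works with blocks, but it is not accelerated and needs an eigengap and a warm start. LazySVD [AL16] removes all three restrictions by running accelerated shift-and-invert [GHJ+16] on $k$ successively deflated matrices. Each run needs the output of the previous one, so the pass count is multiplied by $k$. When $k>(n\lambda_k)^{1/4}$, its pass bound is worse than that of block Krylov. This raises a question:

*Is the factor $k$ the price of combining acceleration with sampling?*

| Paper | Passes, up to logarithms | Gap-free? | Stochastic? | Accelerated? |
|---|---|---|---|---|
| block Krylov [MM15] | $\frac1{\sqrt\varepsilon}$ | yes | no | yes |
| Shamir [Sha16] (local) | $1+\frac{k^2}{n\lambda_k^2\mathsf{gap}^2}$ | no | yes | no |
| LazySVD [AL16] | $k+\frac{k}{(n\lambda_k)^{1/4}\sqrt\varepsilon}$ | yes | yes | yes |
| **Corollary 4.3** | $1+\min\Big\{\frac{(\rho/n)^{1/4}}{\sqrt\varepsilon},\ \sqrt{\frac{D(\varepsilon)}{n\varepsilon}}\Big\}$ | yes | yes | yes |
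| **Corollary 4.5** (Frobenius only) | $1+\frac{(k/n)^{1/4}}{\sqrt\varepsilon}$ | yes | yes | yes |

Table 1: Here $\mathsf{gap}=1-\sigma_{k+1}/\sigma_k$, and $\rho,D$ are defined in (1.1). The earlier stochastic bounds assume $\|a_i\|^2\le1/n$, which implies $\rho\le1/\lambda_k$. Our bounds need no assumption on column norms.

### 1.1 Our Results

We answer the question in the negative. Define

$$\rho=\sum_{j>k}\frac{\lambda_j}{\lambda_k},\qquad D(\mu)=\sum_{j>k}\frac{\lambda_j}{(1+\mu)\lambda_k-\lambda_j},\tag{1.1}$$

and let $\mu_*>0$ be the unique solution of $D(\mu)=n\mu$. An eigenvalue far below $\lambda_k$ contributes about $\lambda_j/\lambda_k$ to $D(\mu)$. Only those within relative distance $O(\mu)$ of $\lambda_k$ contribute about $1/\mu$. Our main result is that

$$\text{BracketSVD solves }k\text{-SVD in }\widetilde O\big(1+\sqrt{\mu_*/\varepsilon}\big)\text{ passes.}$$

This has four consequences.

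- **No factor $k$.** We always have $\mu_*\le\sqrt{\rho/n}\le1$. So the bound is at most that of block Krylov, and at most $1/k$ times that of LazySVD.
- **A $\sqrt n$ rate.** The number of reads is also $\widetilde O(n+\sqrt{nD(\varepsilon)/\varepsilon})$. If $D(\varepsilon)=\widetilde O(\rho)$, then polylogarithmically many passes suffice once $n\ge\rho/\varepsilon$. The bounds of [GHJ+16, AL16] need $n\gtrsim\rho/\varepsilon^2$ for this, already at $k=1$.
- **Running time.** A pass takes $\widetilde O(ndk^{\omega-2})$ time if $k\times k$ matrices are multiplied in time $O(k^\omega)$. With $\omega=3$ our time bound is never worse than the stochastic bound of LazySVD. Fast multiplication improves it by a further factor $k^{3-\omega}$.
- **Accuracy.** The output is $(1+\varepsilon)$-optimal in every unitarily invariant norm. It also satisfies the per-vector guarantee of [MM15], with error $\varepsilon\sigma_{k+1}^2$ in place of $\varepsilon\sigma_i^2$ (compare [AL16, Remark 4.5]).

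The same framework removes the factor $k$ from the round complexity of distributed PCA (Section 5). Unlike LazySVD, our method must know $k$ in advance. We prove upper bounds only and report no experiments.

**Other Related Work.** The closest work besides [AL16] is by Gonen and Shalev-Shwartz [GS16]. They combine shifted subspace iteration with deflation to get an $n^{3/4}$-type running time, under a gap assumption and with a factor polynomial in the block size. Jin and Sidford [JS19] apply spectral projectors by variance reduction. Their samples can be shared between vectors, but their bound is linear in $1/\varepsilon$ and in $\lambda_1/\lambda_k$. Gupta and Sidford [GS18] lower the cost of using a numerically sparse column. The papers [MMM24, CEM+25, KW24] study block size and fast multiplication in Krylov methods, which use exact products with $M$.

Several of our ingredients have known ancestors. Chebyshev filtering and the locking of converged Ritz vectors are classical [Saa11]. Our sampling scores are those of the upper barrier in spectral sparsification [BSS12, LS15], and refining scores along a sequence of shifts follows [KLM+14]. Leverage scores were combined with accelerated variance reduction for regression in [AKK+20]. Our linear solver is a sampled Neumann series [ABH17], restarted at exact residuals as in SVRG [JZ13]. The sum $D$ is a one-sided, regularized form of the relative rank of Jirak and Wahl [JW23].

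## 2 Preliminaries

An unmarked $\|\cdot\|$ is from now on the Euclidean or spectral norm. We scale $A$ so that $\mathrm{Tr}(M)\le1$. We assume that $\lambda_{k+1}>0$ and that a bound $\kappa\ge1/\lambda_{k+1}$ is known. We also assume $2k\le d$, since otherwise one pass forms $M$ within our budget. We write
$$g=1-\lambda_{2k}/\lambda_k\ \ge\ \mathsf{gap}.$$

The notation $\widetilde O$ hides powers of the logarithms of $n,d,\kappa$ and of the inverse accuracy and failure parameters. Arithmetic is exact. As is customary, we treat the orthonormalization of a $d\times O(k)$ matrix and the diagonalization of an $O(k)\times O(k)$ symmetric matrix as exact steps of cost $\widetilde O(dk^{\omega-1})$.

For a column orthonormal $V\in\mathbb R^{d\times t}$, let $M_V=(I-VV^\top)M(I-VV^\top)$. We usually regard it as an operator on $V^\perp$, with eigenvalues $\nu_1\ge\dots\ge\nu_{d-t}$. Cauchy interlacing gives

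$$\lambda_{t+j}\le\nu_j\le\lambda_j.\tag{2.1}$$

The *Ritz pairs* of a symmetric matrix on a subspace are the eigenpairs of its compression to that subspace.

**Definition 2.1.** A triple $(V,\ell,u)$ is a *bracket* if $V$ has $t<k$ orthonormal columns, $0\le\ell<u\le1$, $\ell\le\lambda_{2k}$, and $\|M_V\|\le u$. Its *width* is $\Delta=u-\ell$.

By (2.1), every bracket satisfies $\ell\le\lambda_{2k}\le\lambda_k\le u$. In particular $\Delta/u\ge g$.

## 3 A Block Filter: Shift-and-Invert with Resolvent Sampling

Our subroutine separates eigenvalues of $M_V$ that lie in $[\ell,u]$ and differ by at least $\Delta/8$. It first moves a shift $u+w$ as close to $u$ as it can while keeping the cost of a linear solve at $\widetilde O(1)$ passes. It then applies a Chebyshev polynomial $T_q$ of the resolvent to a random block.

---
**Algorithm 1** $\mathtt{Filter}(V,\ell,u)$, with accuracy $\xi$ and failure probability $p$

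*Notation:* $\bar a_i=(I-VV^\top)a_i$, computed whenever $a_i$ is read; $H_w=(u+w)I-M_V$; $b=2k-t$.

1. $w\leftarrow u$, and $\tau_i\leftarrow\|\bar a_i\|^2/u$ for all $i$.
2. **While** $w\ge2\Delta$ and $(k+\sum_i\tau_i)\,u/w\le24n$:
   - find $c_i$ with $\|H_w^{-1}\bar a_i\|^2\le c_i\le2\|H_w^{-1}\bar a_i\|^2$ for all $i$;
   - set $\tau_i\leftarrow\tau_i+wc_i$, and then $w\leftarrow w/2$.
3. $\Gamma\leftarrow20d/p$ and $q\leftarrow\lceil28\sqrt{w/\Delta}\,\ln(8\Gamma^2/\xi)\rceil$. Draw $X$ with $b$ independent standard Gaussian columns in $V^\perp$.
4. Compute $T_q\big((w+\Delta)H_w^{-1}\big)X$ by the three-term recurrence, applying $H_w^{-1}$ as in Lemma A.1.
5. **Return** the column span $\mathcal Y$, enlarged inside $V^\perp$ to dimension $b$ if necessary.
---

Let $Q$ be the orthogonal projector onto $\mathcal Y$. Let $\Pi_{\le x}$ and $\Pi_{\ge x}$ denote spectral projectors of $M_V$ on $V^\perp$.

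**Theorem 3.1** (Filter). *Let $(V,\ell,u)$ be a bracket and $\xi,p\in(0,1)$. With probability at least $1-p$, the following hold for all $x,x'\in[\ell,u]$ with $x'-x\ge\Delta/8$.*

*(a) If $\nu_b\ge x'$, then $\|\Pi_{\le x}Q\|\le\xi$.*

*(b) If $\nu_b\le x$, then $\|(I-Q)\Pi_{\ge x'}\|\le\xi$.*

*On the same event, Filter makes $\widetilde O(1+\sqrt{\mu_*u/\Delta})$ passes, where $\widetilde O$ also hides powers of $\log(u/\Delta)$.*

The proof is in Appendix A.

## 4 Main Algorithm and Theorems

BracketSVD shrinks a bracket by a constant factor in each round. If the filter finds many large eigenvalues, the lower end rises. If it finds few, the large ones are *locked*, meaning that their Ritz vectors are appended to $V$, and the upper end falls. Throughout, $t$ is the current number of columns of $V$.

---
**Algorithm 2** $\mathtt{BracketSVD}(A,k,\varepsilon,\eta,p)$

1. $\delta\leftarrow\varepsilon/2$, $\ \gamma\leftarrow\eta\varepsilon^2/(32d^2\kappa)$, $\ \xi\leftarrow\gamma^2/(8k)$, $\ (V,\ell,u)\leftarrow([\,],0,1)$.
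2. **While** $t<k$ and $\ell<(1-\delta/2)u$:
   - set $x_i\leftarrow\ell+i(u-\ell)/8$ for $i=1,\dots,6$, and $\mathcal Y\leftarrow\mathtt{Filter}(V,\ell,u)$;
   - compute the Ritz pairs $(\theta_j,y_j)$ of $M$ on $\mathcal Y$, with $\theta_1\ge\dots\ge\theta_b$;
   - **if** $\theta_b\ge x_2$, set $\ell\leftarrow x_1$;
   - **else** let $m=\min\{k-t,\ \#\{j:\theta_j\ge x_5\}\}$, lock $y_1,\dots,y_m$, and set $u\leftarrow\min\{u,\ \max\{x_5,\theta_{m+1}\}+\gamma\}$.
3. Sort the columns of $V$ by decreasing Rayleigh quotient.
4. **If** $t<k$, append any $k-t$ orthonormal vectors from $\mathtt{Filter}(V,(1-\delta)u,u)$.
5. **Return** the resulting matrix $V_k=(v_1,\dots,v_k)$.

Each call to Filter uses fresh randomness, accuracy $\xi$, and failure probability $p/\Theta(\log(\kappa/\varepsilon))$.

---

### 4.1 Our Core Theorems

**Theorem 4.1** (approximation). *Let $\varepsilon\in(0,1/2]$ and $\eta,p\in(0,1)$. With probability at least $1-p$, BracketSVD calls Filter $O(\log(\kappa/\varepsilon))$ times, always on a bracket with $\Delta/u\ge\varepsilon/4$, and its output has the following properties.*

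*(a) Norm guarantee: $|||A-V_kV_k^\top A|||\le(1+\varepsilon)\,|||A-A_k^*|||$ for every unitarily invariant norm.*

*(b) Per-vector guarantee: $|v_i^\top Mv_i-\lambda_i|\le\varepsilon\lambda_{k+1}$ for all $i\le k$.*

*(c) Subspace guarantee: $\|(I-V_kV_k^\top)U\|\le\eta$, where $U$ consists of the orthonormal eigenvectors of $M$ with eigenvalue at least $(1+\varepsilon)\lambda_{k+1}$.*

We prove Theorem 4.1 in Appendix C.

**Theorem 4.2** (passes and running time). *On the same event, BracketSVD makes*
$$\mathcal P=\widetilde O\left(1+\sqrt{\frac{\mu_*}{\max\{\varepsilon,g\}}}\right)$$
*passes and runs in time $\widetilde O(\mathcal P\cdot ndk^{\omega-2})$. It stores $\widetilde O(kd)$ numbers and $O(n)$ sampling weights. It does not need to know $\mu_*$ or $g$.*

*Proof.* Every call has $\Delta/u\ge\max\{\varepsilon/4,g\}$, so Theorem 3.1 gives the pass bound. Computing Ritz pairs adds one pass per round.

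Columns are read either in a full sweep or in a sampled batch of size at least $k$. We process them in groups of $k$. Projecting a group and multiplying it with a $d\times\widetilde O(k)$ block costs $\widetilde O(dk^{\omega-1})$, which is $\widetilde O(dk^{\omega-2})$ per read. Since $n>k$, the dense steps cost no more than a pass. A batch is accumulated group by group and is never stored. □

### 4.2 Our Main Results for $k$-SVD

The following corollaries hold with probability at least $1-p$ and are proved in Appendix C.1. In each, a pass costs $\widetilde O(ndk^{\omega-2})$ time.

**Corollary 4.3** (gap-free $k$-SVD). *Guarantees (a)–(c) can be obtained with*
$$\widetilde O\left(n+\min\left\{\frac{n^{3/4}\rho^{1/4}}{\sqrt\varepsilon},\ \sqrt{\frac{nD(\varepsilon)}{\varepsilon}}\right\}\right)\quad\text{reads.}$$

**Corollary 4.4** (gap-dependent $k$-SVD). *Suppose $\mathsf{gap}>0$ is given, and let $W$ consist of the last $d-k$ eigenvectors of $M$. One can find $V_k$ with $\|V_k^\top W\|\le\eta$ using*
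$$\widetilde O\left(n+\min\left\{\frac{n^{3/4}\rho^{1/4}}{\sqrt g},\ \sqrt{\frac ng\sum_{j>k}\frac{\lambda_j}{\lambda_k-\lambda_j}}\right\}\right)\quad\text{reads,}$$
*where $\widetilde O$ also hides powers of $\log(1/\mathsf{gap})$.*

**Corollary 4.5** (Frobenius norm). *Whatever the spectrum, $\widetilde O(n+n^{3/4}k^{1/4}/\sqrt\varepsilon)$ reads suffice to find $V_k$ with $\|A-V_kV_k^\top A\|_F\le(1+\varepsilon)\|A-A_k^*\|_F$.*

**Remark 4.6.** Take columns of equal norm and evenly spaced eigenvalues $\lambda_j\propto d+1-j$. Then $g\ge k/d$, and the sum in Corollary 4.4 is $O(d\log d)$. We find the top $k$ subspace to high accuracy in $\widetilde O(1+d/\sqrt{nk})$ passes.

The gap-dependent bound of LazySVD is $\widetilde O(k+kd^{3/4}/n^{1/4})$ passes, and that of block Krylov with $2k$ vectors is $\widetilde O(\sqrt{d/k})$. For $k=1$ and $n=d^2$, these are $d^{1/4}$ and $d^{1/2}$, while BracketSVD runs in nearly linear time.

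### 4.3 High-Level Ideas Behind Our Theorems

**Fewer deflations.** Sampling helps with $(\lambda I-M)^{-1}$ when the shift $\lambda$ lies just above the spectrum. But $k$-SVD needs resolution near $\lambda_k$, inside the spectrum. LazySVD brings $\lambda_k$ to the top by removing $k-1$ vectors in turn, all at the final resolution.

We match the resolution to the distance that remains. If many eigenvalues exceed the middle of the bracket, the block certifies a better lower bound on $\lambda_{2k}$. Otherwise the block is wide enough to contain *all* eigenvectors in the upper part of the bracket, to high accuracy. Their Ritz vectors then have tiny residuals even when the eigenvalues are tightly clustered (Lemma B.1). We can remove them together, and doing so amounts to a tiny perturbation of $M$.

**Fewer samples.** Normalize the shift to $1$, and let its distance to the spectrum be $\mu$. A stochastic solver runs for about $1/\mu$ steps. Noise injected along an eigenvector with eigenvalue $\nu$ survives for about $1/(1-\nu)$ steps. The usual analysis charges all noise the longest lifetime $1/\mu$, which leads to $\rho/\mu^2$ samples.

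We sample each column in proportion to $\bar a_i^\top(I-M_V)^{-1}\bar a_i$, which charges each direction its own lifetime. This needs $O(D(\mu)/\mu)$ samples. At $\mu=\mu_*$ a solve therefore costs $\widetilde O(1)$ passes. The resolvent magnifies small relative gaps near the top by about $1/\mu_*$, so a Chebyshev polynomial of degree $\widetilde O(1+\sqrt{\mu_*/\varepsilon})$ suffices.

## 5 Distributed Round Complexity

Suppose the columns are spread over several machines. In one *round*, a coordinator broadcasts a $d\times O(k)$ matrix $X$ and sums the replies to obtain $MX$. For $k=1$, Garber, Shamir and Srebro [GSS17] use the coordinator's own data as a preconditioner. Chen et al. [CLLY22] treat larger $k$ one vector at a time. Our framework treats all $k$ together.

**Theorem 5.1.** *Suppose the coordinator knows $\beta$ and a symmetric matrix $M'$ with*
$$-\beta(M+\lambda_kI)\preceq M'-M\preceq\beta(M+\lambda_kI).$$
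*Then the guarantees of Theorem 4.1 can be obtained in $\widetilde O\big(1+\sqrt{\beta/\max\{\varepsilon,g\}}\big)$ rounds.*

The proof is in Appendix D. For example, suppose $\|a_i\|^2\le1/n$, and let $M'$ be the average of $n_1\ge1/\lambda_k$ independent uniform samples of $na_ia_i^\top$. After conjugation by $(M+\lambda_kI)^{-1/2}$, each sample has norm at most $1/\lambda_k$ and mean at most $I$. The matrix Bernstein inequality [Tro15] then gives $\beta=\widetilde O((n_1\lambda_k)^{-1/2})$. So $\widetilde O(1+(n_1\lambda_k)^{-1/4}\varepsilon^{-1/2})$ rounds suffice.

# Appendix

## A Proof Details for Theorem 3.1

Throughout this appendix we work in $V^\perp$ and write $N=M_V=\sum_i\bar a_i\bar a_i^\top$. Note that $wI\preceq H_w\preceq(u+w)I$.

### A.1 Solving Linear Systems by Resolvent Sampling

**Lemma A.1.** *Let $0<w\le u$. Suppose we know numbers $\tau_i\ge\bar a_i^\top H_w^{-1}\bar a_i$, and let $S=\sum_i\tau_i$. Given a matrix $R$ and $\zeta,p\in(0,1)$, one can find $Y$ such that $\|Y-H_w^{-1}R\|_F\le\zeta\|H_w^{-1}R\|_F$ with probability at least $1-p$, using*
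$$O\Big(\Big(n+\frac{(k+S)u}{w}\Big)\log\frac{2u}{w\zeta p}\Big)$$
*reads. This count does not depend on the number of columns of $R$.*

*Proof.* Put $\lambda=u+w$, $B=N/\lambda$ and $G=(I-B)^{-1}=\lambda H_w^{-1}$. Let $m=\max\{\lceil8S\rceil,k\}$ and $L=\lceil2\lambda/w\rceil$. Let $C$ be the random matrix equal to $\frac{S}{\lambda\tau_i}\bar a_i\bar a_i^\top$ with probability $\tau_i/S$. Then $\mathbb EC=B$ and

$$\mathbb E[CGC]=\frac S\lambda\sum_{i:\tau_i>0}\frac{\bar a_i^\top H_w^{-1}\bar a_i}{\tau_i}\,\bar a_i\bar a_i^\top\preceq SB\preceq SI.\tag{A.1}$$

Start from $Y=0$ and repeat the following epoch. Compute $Z_0=R-H_wY$ in one pass. For $0\le j<L$, set $Z_{j+1}=\widehat B_jZ_j$, where $\widehat B_j$ is the average of $m$ fresh copies of $C$. Then add $\lambda^{-1}\sum_{j<L}Z_j$ to $Y$. An epoch takes $n+mL=O(n+(k+S)u/w)$ reads.

We analyze one column $z_j$ of $Z_j$, conditionally on $z_0$. Write $\|z\|_G^2=z^\top Gz$ and $e_j=(\widehat B_j-B)z_j$. The $e_j$ are martingale differences, and

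$$z_j=B^jz_0+\sum_{i<j}B^{j-1-i}e_i .$$

By (A.1), $\mathbb E\|e_j\|_G^2\le\frac18\mathbb E\|z_j\|^2$. Let $\mathcal E=\sum_{j<L}\mathbb E\|e_j\|_G^2$. Cross terms vanish in expectation, and $\sum_{j\ge0}B^{2j}\preceq G$, so

$$8\mathcal E\le\sum_{j<L}\mathbb E\|z_j\|^2\le\|z_0\|_G^2+\mathcal E .$$

Hence $\mathcal E\le\|z_0\|_G^2/7$.

Since $(I-B)z_j=z_j-z_{j+1}+e_j$, the residual after the epoch is

$$z_0'=z_0-(I-B)\sum_{j<L}z_j=z_L-\sum_{j<L}e_j=B^Lz_0-\sum_{j<L}(I-B^{L-1-j})e_j .$$

The matrices $B$ and $G$ commute, and $0\preceq B\preceq(1-w/\lambda)I$. Therefore

$$\mathbb E\|z_0'\|_G^2\le\big(e^{-4}+\tfrac17\big)\|z_0\|_G^2\le\tfrac14\|z_0\|_G^2 .$$

Summing over the columns needs only linearity of expectation, so all columns may share the same samples. Thus each epoch divides $\mathbb E\|H_w^{1/2}(Y-H_w^{-1}R)\|_F^2$ by at least $4$. The condition number of $H_w$ is at most $2u/w$, and Markov's inequality completes the proof. □

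### A.2 Finding the Scores and the Shift

**Lemma A.2.** *Let $(V,\ell,u)$ be a bracket. With probability at least $1-p/3$, steps 1–2 of Filter take $\widetilde O(1)$ passes and end with*
$$\Delta\le w\le u,\qquad w\le\max\{2\Delta,\mu_*u\},\qquad\tau_i\ge\bar a_i^\top H_w^{-1}\bar a_i,\qquad(k+S)u/w\le144n.$$

*Proof.* Let $s_i(w)=\bar a_i^\top H_w^{-1}\bar a_i$. We show that the loop maintains

$$s_i(w)\le\tau_i\le4s_i(w),\qquad(k+S)u/w\le144n.\tag{A.2}$$

Both hold at $w=u$, because $uI\preceq H_u\preceq2uI$, $S=\mathrm{Tr}(N)/u\le n$ and $k\le n$.

*Computing the $c_i$.* Let $J$ be a Gaussian Johnson–Lindenstrauss matrix with $\widetilde O(1)$ columns. With high probability, $J^\top$ preserves the norms of all $n$ vectors $H_w^{-1}\bar a_i$ within a factor $1\pm0.05$. By (A.2) and Lemma A.1, $\widetilde O(1)$ passes give $Y$ with $\|Y-H_w^{-1}J\|\le\frac1{20(u+w)}$. Since $\|H_w^{-1}\bar a_i\|\ge\|\bar a_i\|/(u+w)$, we get
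$$\|Y^\top\bar a_i\|\in[0.9,1.1]\cdot\|H_w^{-1}\bar a_i\|.$$
So $c_i=\frac32\|Y^\top\bar a_i\|^2$ is as required, and one more pass computes it for all $i$.

*Maintaining (A.2).* We have $\frac12H_w\preceq H_{w/2}\preceq H_w$, and these matrices commute. The resolvent identity gives

$$\tfrac w2H_w^{-2}\preceq H_{w/2}^{-1}-H_w^{-1}=\tfrac w2H_{w/2}^{-1}H_w^{-1}\preceq wH_w^{-2}.$$

Thus $wc_i$ lies between $1$ and $4$ times $s_i(w/2)-s_i(w)$, which preserves the first part of (A.2). Also $wc_i\le2s_i(w)\le2\tau_i$, so one iteration multiplies $(k+S)u/w$ by at most $6$. The loop condition then gives the second part. There are at most $\log_2(u/\Delta)$ iterations, and $w\ge\Delta$ throughout.

*The final shift.* Suppose the loop ends with $w\ge2\Delta$. Then $\Delta\le u/2$, and with $\mu=w/u\le1$ we have $k+S>24n\mu$.

For $k<j\le2k$ we have $\lambda_j\ge\ell\ge u/2$ and $(1+\mu)\lambda_k-\lambda_j\le w+\Delta\le2w$. These $k$ terms alone show that

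$$D(\mu)\ge\frac{k}{4\mu}.$$

Now use $\nu_j\le u$ for $j\le k$, and use $\nu_j\le\lambda_j$ and $u\ge\lambda_k$ for $j>k$:

$$\sum_is_i(w)=\sum_j\frac{\nu_j}{(1+\mu)u-\nu_j}\le\frac k\mu+D(\mu)\le5D(\mu).$$

Hence $k+S\le4D(\mu)+20D(\mu)$, and so $D(\mu)>n\mu$. As $D$ is decreasing, this means $\mu<\mu_*$. □

### A.3 Proof of Theorem 3.1

**Lemma A.3.** *For any $w\in[\Delta,u]$, steps 3–5 of Filter ensure (a) and (b) of Theorem 3.1 with probability at least $1-p/3$. They need $q=\widetilde O(\sqrt{w/\Delta})$ solves with $H_w$, each to relative accuracy $1/\mathrm{poly}(q\Gamma/\xi)$.*

*Proof.* Let $\psi(x)=(w+\Delta)/(u+w-x)$ and $\varphi(x)=T_q(\psi(x))$, so that step 4 approximates $\varphi(N)X$. On $[0,\ell]$ we have $|\varphi|\le1$. On $[\ell,u]$, the function $\varphi=\cosh(q\,\mathrm{arccosh}\,\psi)$ is increasing and at least $1$.

*Growth.* On $[\ell,u]$ we have $\psi'\ge1/(2w)$ and $\psi^2-1\le3\Delta/w$. So $\mathrm{arccosh}\,\psi$ grows by at least $\sqrt{\Delta/w}/(16\sqrt3)$ between $x$ and $x'$. Using $16\sqrt3<28$ and $\cosh(\alpha+\alpha')\ge\frac12e^{\alpha'}\cosh\alpha$ for $\alpha,\alpha'\ge0$, we get

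$$\varphi(x')\ge(4\Gamma^2/\xi)\,\varphi(x).\tag{A.3}$$

On the other hand, $\varphi(u)\le\exp(q\sqrt{2\Delta/w})=\mathrm{poly}(\Gamma/\xi)$.

*Inexact solves.* An error $E_j$ made in step $j$ of the recurrence, $0\le j<q$, reaches the output as $U_{q-1-j}(\psi(N))E_j$. Here $U_i$ is the Chebyshev polynomial of the second kind, and $\|U_i(\psi(N))\|\le(i+1)\varphi(u)$ for $i<q$. If each $\|E_j\|\le1/(q^2\varphi(u))$, then the output is
$$\widehat Y=\varphi(N)X+E\quad\text{with}\quad\|E\|\le1,$$
and every iterate has norm at most $\varphi(u)\|X\|+1$. So the stated relative accuracy suffices when $\|X\|\le\Gamma$.

*The random start.* In an eigenbasis of $N$, let $X_1$ be the top $b\times b$ block of $X$. A $b\times b$ standard Gaussian matrix satisfies $\Pr[\|X_1^{-1}\|>\Gamma]\le2.35\sqrt b/\Gamma$ [SST06]. Also $\mathbb E\|X\|_F^2\le d^2$. So with probability at least $1-p/3$, both $\|X_1^{-1}\|\le\Gamma$ and $\|X\|\le\Gamma$.

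*Part (a).* Let $c$ be a unit vector. The first $b$ coordinates give $\|\widehat Yc\|\ge\varphi(x')/\Gamma-1\ge\varphi(x')/(2\Gamma)$. In particular $\widehat Y$ has rank $b$. Also $\|\Pi_{\le x}\widehat Yc\|\le\varphi(x)\Gamma+1\le2\Gamma\varphi(x)$. By (A.3), the ratio is at most $\xi$.

*Part (b).* Let $z$ be a unit vector in the range of $\Pi_{\ge x'}$. It is supported on the first $b$ coordinates. Put $c=X_1^{-1}\varphi(N)^{-1}z$, where $\varphi(N)$ is inverted on that range. Then $\|c\|\le\Gamma/\varphi(x')$, and $\varphi(N)Xc$ agrees with $z$ on the first $b$ coordinates. The remaining eigenvalues are at most $x$, so
$$\|\widehat Yc-z\|\le(\varphi(x)\Gamma+1)\,\Gamma/\varphi(x')\le\xi.\qquad\square$$

*Proof of Theorem 3.1.* By Lemmas A.1 and A.2, each solve in Lemma A.3 takes $\widetilde O(1)$ passes, and $w/\Delta\le\max\{2,\mu_*u/\Delta\}$. Give each of the $q$ solves failure probability $p/(3q)$ and take a union bound. □

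## B A Lemma Needed for Our Main Theorem

The next lemma shows that a subspace containing all large eigenvectors has accurate large Ritz pairs. No separation between eigenvalues is assumed.

**Lemma B.1** (gap-free locking). *Let $0\preceq N\preceq I$, and let $\Pi$ be its spectral projector onto $[x,1]$. Let $Q$ project onto a subspace with Ritz pairs $(\theta_j,y_j)$, where $\theta_1\ge\dots\ge\theta_b$. Suppose $\|(I-Q)\Pi\|\le\xi\le\gamma^2/(8k)$ with $0<\gamma\le1$. Let $0\le m\le k$ with $m<b$, suppose $\theta_j\ge x$ for all $j\le m$, and put $W=(y_1,\dots,y_m)$. Then*

*(i) $\|Ny_j-\theta_jy_j\|\le2\xi$ for all $j\le m$;*

*(ii) $\|N_W\|\le\max\{x,\theta_{m+1}\}+\gamma$, where $N_W=(I-WW^\top)N(I-WW^\top)$.*

*Proof.* (i) Drop the index and let $r=Ny-\theta y$. Since $Qr=0$, we have $y^\top r=0$ and $\|\Pi r\|\le\xi\|r\|$. The matrix $C=(\theta I-N)(I-\Pi)$ satisfies $0\preceq C\preceq I$, and $(I-\Pi)r=-Cy$. Therefore

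$$\|(I-\Pi)r\|^2\le y^\top Cy=-y^\top(I-\Pi)r=y^\top\Pi r\le\xi\|r\|.$$

So $\|r\|^2\le\xi^2\|r\|^2+\xi\|r\|$, which gives $\|r\|\le2\xi$.

(ii) Suppose that $N_W$ has a unit eigenvector $z\perp W$ with eigenvalue $\nu>\max\{x,\theta_{m+1}\}+\gamma$. By (i),
$$\|Nz-\nu z\|=\|W^\top Nz\|\le2\xi\sqrt k.$$
As $\nu>x+\gamma$, this gives $\|(I-\Pi)z\|\le2\xi\sqrt k/\gamma$. Hence $\|(I-Q)z\|\le\xi+2\xi\sqrt k/\gamma<\gamma/2$.

The vector $Qz$ is orthogonal to $W$, so $(Qz)^\top N(Qz)\le\theta_{m+1}$. It follows that
$$\nu=z^\top Nz\le\theta_{m+1}+2\|(I-Q)z\|<\theta_{m+1}+\gamma,$$
a contradiction. □

## C Proof Details for Theorem 4.1

We work on the event that every call to Filter on a bracket succeeds. The bound on the number of calls, proved below, shows that this event has probability at least $1-p$.

**The invariant.** Let $\Theta=\mathrm{diag}(v_i^\top Mv_i)$ over the locked vectors. We claim that before and after each round:

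- (I1) $t\le k$, $\ \ell\le\lambda_{2k}$, and $\|M_V\|\le u$;
- (I2) every locked $v$ has $v^\top Mv\ge u-\gamma$;
- (I3) $\|M-V\Theta V^\top-M_V\|\le\gamma$.

These hold initially. They also determine the spectrum up to a small error. Sort the locked vectors by decreasing Rayleigh quotient. By (I1) and (I2), the sorted eigenvalues of $V(\Theta+\gamma I)V^\top+M_V$ are the numbers $v_i^\top Mv_i+\gamma$ followed by the $\nu_j$. Weyl's inequality and (I3) give

$$|v_i^\top Mv_i-\lambda_i|\le2\gamma\quad(i\le t),\qquad|\nu_j-\lambda_{t+j}|\le2\gamma\quad(j\le d-t).\tag{C.1}$$

**One round.** At the start of a round, $(V,\ell,u)$ is a bracket and
$$\Delta>\varepsilon u/4\ge\varepsilon\lambda_k/4\ge16\gamma.$$
Since $\mathcal Y\subseteq V^\perp$, the Ritz pairs of $M$ and of $M_V$ on $\mathcal Y$ coincide.

*Case $\theta_b\ge x_2$.* By interlacing, $\nu_b\ge x_2$. Since $t+b=2k$, (C.1) gives $\lambda_{2k}\ge x_2-2\gamma\ge x_1$. So raising $\ell$ preserves the invariant, and $\Delta$ is multiplied by $7/8$.

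*Case $\theta_b<x_2$.* We first show that $\nu_b<x_4$. Otherwise, Theorem 3.1(a) with $(x,x')=(x_3,x_4)$ would give $\theta_b\ge(1-\xi^2)x_3\ge x_2$. So Theorem 3.1(b) applies with $(x,x')=(x_4,x_5)$, and then Lemma B.1 applies to $N=M_V$ with $x=x_5$. Note that $m\le k-t<b$.

Part (ii) of the lemma gives (I1). Each new vector has Rayleigh quotient at least $\max\{x_5,\theta_{m+1}\}$, and $u$ does not increase, so (I2) holds.

By part (i), a locked vector $v$ satisfies $|z^\top Mv|\le2\xi$ for every unit vector $z$ orthogonal to $v$ and to all vectors locked in earlier rounds. So the off-diagonal entries of $V^\top MV$ are at most $2\xi$ in absolute value, and $\|(I-VV^\top)MV\|\le2\xi\sqrt k$. The norm in (I3) is thus at most $4\xi k\le\gamma$.

If still $t<k$ after this round, then $\theta_{m+1}<x_5$. The new upper end is $x_5+\gamma\le x_6$, so $\Delta$ is multiplied by at most $3/4$.

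In both cases the width shrinks geometrically. It exceeds $\varepsilon\lambda_k/4$ while the loop runs, so there are $O(\log(\kappa/\varepsilon))$ rounds.

**The last step.** From now on $V$ denotes the locked vectors only. We claim that

$$\lambda_j(M_{V_k})\le(1+\delta)^2\lambda_{k+j}+4\gamma\quad(j\le d-k),\qquad\|M_V\|\le(1+\delta)\lambda_{k+1}.\tag{C.2}$$

If $t=k$, both follow from (C.1). Otherwise the loop ended with $\ell\ge(1-\delta/2)u$, so

$$(1-\delta/2)u\le\lambda_{2k}\le\lambda_{k+1}\le\lambda_{t+1}\le\|M_V\|\le u.\tag{C.3}$$

This gives the second part of (C.2). It also shows that $(V,(1-\delta)u,u)$ is a bracket, of relative width $\delta\ge\varepsilon/4$, and that $\nu_b\ge\lambda_{2k}\ge(1-\delta/2)u$.

Let $W$ hold the $k-t$ appended vectors. Let $\Pi$ be the spectral projector of $N=M_V$ onto eigenvalues above $(1-\delta)u$, and let $h$ be its rank. Theorem 3.1(a) gives $\|(I-\Pi)W\|\le\xi$. Let $W'$ be an orthonormal basis for the span of $\Pi W$. Then $\|WW^\top-W'W'^\top\|\le\xi$, and so $\|M_{V_k}-N_{W'}\|\le2\xi$.

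Since $W'$ lies in the range of $\Pi$, the matrix $N_{W'}$ has $h-(k-t)$ eigenvalues in $((1-\delta)u,u]$, followed by $\nu_{h+1},\nu_{h+2},\dots$. Hence for every $j\le d-k$,

$$\lambda_j(N_{W'})\le\frac{\nu_{k-t+j}}{1-\delta}\le\frac{\lambda_{k+j}+2\gamma}{1-\delta}.$$

As $\delta\le1/4$, this proves the first part of (C.2).

**Proof of (a).** Taking square roots in (C.2),
$$\sigma_j(A-V_kV_k^\top A)\le(1+\delta)\sigma_{k+j}+2\sqrt\gamma .$$
Scale the norm to equal $1$ on rank-one matrices of unit spectral norm. It is then monotone in the singular values and lies between the spectral and nuclear norms. So the error is at most $(1+\delta)|||A-A_k^*|||+2d\sqrt\gamma$. By the choice of $\gamma$, we have $2d\sqrt\gamma\le\delta\sigma_{k+1}\le\delta\,|||A-A_k^*|||$.

**Proof of (b).** For $i\le t$, use (C.1). For $t<i\le k$, both $v_i^\top Mv_i$ and $\lambda_i$ lie in $[(1-\delta-\xi^2)u,\,u]$. By (C.3), their difference is at most $\frac87(\delta+\xi^2)\lambda_{k+1}\le\varepsilon\lambda_{k+1}$.

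**Proof of (c).** We argue as in the gap-free Wedin lemma of [AL16]. Let $P=I-VV^\top$ and $MU=U\Lambda$. Then $PU\Lambda=M_VPU+PMVV^\top U$, and $\|PMV\|\le\gamma$ by (I3). With (C.2) this gives

$$(1+\varepsilon)\lambda_{k+1}\|PU\|\le(1+\delta)\lambda_{k+1}\|PU\|+\gamma .$$

Hence $\|(I-V_kV_k^\top)U\|\le\|PU\|\le\gamma/(\delta\lambda_{k+1})\le\eta$. □

### C.1 Proofs of Corollaries 4.3, 4.4 and 4.5

*Proof of Corollary 4.3.* Each denominator in $D(\mu)$ is at least $\mu\lambda_k$. So $D(\mu)\le\rho/\mu$, and $\mu_*\le\sqrt{\rho/n}$. Also, either $\mu_*\le\varepsilon$ or $\mu_*=D(\mu_*)/n\le D(\varepsilon)/n$. Substitute both bounds into Theorem 4.2. □

*Proof of Corollary 4.4.* Take $\varepsilon=\min\{\mathsf{gap},1/2\}$, so that $\lambda_k\ge(1+\varepsilon)\lambda_{k+1}$. Then $U$ in Theorem 4.1(c) consists of the top $k$ eigenvectors, and $\|V_k^\top W\|=\|(I-V_kV_k^\top)U\|\le\eta$. In Theorem 4.2, use $\mu_*\le\sqrt{\rho/n}$ and $n\mu_*=D(\mu_*)\le\sum_{j>k}\lambda_j/(\lambda_k-\lambda_j)$. □

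*Proof of Corollary 4.5.* Run BracketSVD with accuracy $1/2$, which takes $\widetilde O(1)$ passes. One more pass computes
$$\widehat\rho=\frac{\|A-V_kV_k^\top A\|_F^2}{5\,v_k^\top Mv_k}.$$
By Theorem 4.1(a,b), $\widehat\rho\in[2\rho/15,\rho]$. Now run BracketSVD again with accuracy $\varepsilon'=\min\{1/2,\ \varepsilon\max\{1,\widehat\rho/k\}\}$.

If $\varepsilon'=\varepsilon$, Theorem 4.1(a) gives the guarantee. Otherwise $\varepsilon'\le\varepsilon\rho/k$, and Theorem 4.1(b) gives

$$\|A-V_kV_k^\top A\|_F^2-\|A-A_k^*\|_F^2=\sum_{i\le k}(\lambda_i-v_i^\top Mv_i)\le k\varepsilon'\lambda_k\le\varepsilon\|A-A_k^*\|_F^2 .$$

Finally, $\mu_*\le\sqrt{\rho/n}\le1$ and $\sqrt\rho/\max\{1,\rho/k\}\le\sqrt k$. So $\mu_*/\varepsilon'=O(1+\sqrt{k/n}/\varepsilon)$. □

## D Proof Details for Theorem 5.1

Replace steps 1–2 of Filter by the choice $w=\min\{u,\max\{\Delta,6\beta u\}\}$. The coordinator solves $H_wY=R$ by iterating
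$$Y\leftarrow Y+K^{-1}(R-H_wY),$$
which takes one round per step and multiplies the error by $K^{-1}(K-H_w)$.

If $w=u$, take $K=2uI$. Then $\|K^{-1}(K-H_w)\|=\|M_V\|/(2u)\le1/2$.

Otherwise $w\ge6\beta u$. Take $K=(u+w)I-M'_V$, where $M'_V$ is the compression of $M'$ to $V^\perp$. Compressing the hypothesis gives
$$\|K-H_w\|\le\beta(\|M_V\|+\lambda_k)\le2\beta u\le w/3.$$
So $K\succeq\frac23wI$, and again $\|K^{-1}(K-H_w)\|\le1/2$. This holds for every bracket, so it does not matter that $V$ depends on $M'$.

Each solve thus takes $\widetilde O(1)$ rounds. By Lemma A.3, a call to Filter takes $\widetilde O(1+\sqrt{\beta u/\Delta})$ rounds and satisfies (a) and (b) of Theorem 3.1. These are the only properties of Filter used in Appendix C. Every call has $\Delta/u\ge\max\{\varepsilon/4,g\}$, which gives the stated bound. □
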